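# When Heterogeneity Replaces Price Experiments: A Sharp Threshold for Multi-Market Joint Assortment-Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one catalog in a target market and $H$ source markets, choosing at most $K$ products and their prices in each. Demand is multinomial logit with $d$ features, and the markets differ on an unknown set of $s$ preference coordinates. Existing transfer guarantees treat these differences as a cost. We count the revenue lost in every market and show that the differences can do the work of price experiments.

For almost every instance in which the markets share an optimal assortment, we determine the order in $T$ of the local minimax regret, for all $d,K,H$ and every shift support. When $K\le d$, the regret is $\Theta(\log T)$ if a price-sensitivity coordinate is shifted and
$$H(K-s)\ge K,$$
and it is $\Theta(\sqrt T)$ otherwise. Two different source markets can therefore achieve what no fixed number of identical ones can. A single policy attains both rates without knowing the support. For one shifted price coordinate of size $\varepsilon$, the coefficient of $\log T$ is of order $\varepsilon^{-4}$.

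## 1 Introduction

A retailer that sells one catalog in several cities must learn what to show and what to charge in each. Sales at a fixed price reveal how popular a product is, but not how demand would respond to another price. The retailer must therefore keep moving prices away from the apparent optimum. The cost of these experiments makes $\sqrt T$ the usual regret rate when price sensitivities are unknown.

Chen, Chen and Zhang (2026) study how related markets reduce this cost. Their target and $H$ sources follow multinomial logit (MNL) models that differ on a common set of at most $s$ coordinates. They state a target regret bound of order $d\sqrt{T/(1+H)}+s\sqrt T$, up to logarithms. Each shifted coordinate increases this bound, so the ideal source is a copy of the target. Revenue lost in the sources is not counted.

Now suppose the retailer also cares about revenue in the sources. A copy of the target has the same optimal prices, so it repeats the same uninformative observation. A different market has different optimal prices, but it also brings new unknowns. This raises the following question.

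> *When do the differences between markets supply enough price variation to replace experimentation in all of them?*

We study a fixed catalog, as in the lower-bound construction of Chen et al. There are then no random covariates to supply variation.

### Contributions

**First**, we give the generic classification into $\log T$ and $\sqrt T$ regret when the markets share an optimal assortment (Theorem 1). With shifts in price sensitivity, there is a sharp threshold in the number of markets. With shifts only in taste, sources beyond the first never change the rate. Corollary 2 gives a partial extension to different assortments.

**Second**, we show that in the $\sqrt T$ cases the product of target regret and total regret is at least of order $T$ (Theorem 3). A faster rate in the target then requires a slower rate in the sources.

**Third**, we determine how regret changes as a single shift grows from zero (Theorem 4). The transition occurs at shift size $T^{-1/8}$.

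### 1.1 Related Work and Our Distinction

**Pricing and assortment under MNL demand.** The form of optimal prices is classical (Li and Huh, 2011; Wang, 2012). With unknown price sensitivities, guarantees of order $\sqrt T$ are given by Javanmard et al. (2020), Miao and Chao (2021), Erginbas et al. (2025) and Zhang et al. (2026).

**Informative optimal actions.** Broder and Rusmevichientong (2012) separate $\log T$ from $\sqrt T$ through uninformative prices. Keskin and Zeevi (2014) use the van Trees inequality in pricing. Ziemann and Sandberg (2022) derive $\sqrt T$ lower bounds in control when the optimal policy has singular Fisher information. Our reduction from regret to linear algebra, Lemma 5, follows these ideas. Bu et al. (2022) find an inverse-square law in the distance between historical and optimal prices. Exploration is also known to come from random covariates (Qiang and Bayati, 2016; Bastani et al., 2021) and from diverse tasks in reinforcement learning (Xu et al., 2024).

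**Transfer across markets.** Zhang, Chen and Yan (2025) obtain logarithmic regret for single-product transfer when the response to price is known. Bekci et al. (2026) analyze shrinkage across MNL stores, where heterogeneity enters as bias.

**Our distinction.** To our knowledge, no earlier work determines when optimal pricing in partially shared markets is informative. The difficulty is that optimal prices are functions of the unknown parameters, so they cannot be treated as a generic design. Indeed, counting equations and unknowns gives the wrong answer for taste shifts. As in rigidity theory (Asimow and Roth, 1978), we establish a generic rank by exhibiting one witness. A transcendence property of the MNL markup provides the freedom to build it.

**Organization.** Section 2 states the model, Section 3 the policy, and Section 4 the results. Section 5 and the appendix contain the proofs. Section 6 lists open questions.

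## 2 Multi-Market Joint Assortment-Pricing Problem

### 2.1 Choice Model and Revenue Structure

The target is market $0$ and the sources are $1,\dots,H$, with $H\ge1$. The known catalog $X\in\mathbb R^{N\times d}$ has rows $x_i^\top$. Market $h$ has parameter $\nu^h=(\theta^h,\gamma^h)\in\mathbb R^{2d}$, and we write
$$\alpha_i^h=x_i^\top\theta^h,\qquad \beta_i^h=x_i^\top\gamma^h .$$
The linear map $\xi(\nu)=(\alpha,\beta)$ collects these numbers. We call $\nu$ *admissible* if $|\alpha_i^h|<M$ and $L_0<\beta_i^h<L_1$ for all $i,h$, where $M,L_0,L_1>0$ are known. Let $\mathcal B$ be the corresponding closed box for $\xi$.

In each period and market, the seller offers a set $S$ of at most $K$ products, where $1\le K\le N$. Prices lie in $[0,\bar P]$, with $\bar P=1+(1+K\exp M)/L_0$. One customer arrives and independently buys $i\in S$ with probability
$$q_i=\frac{\exp(\alpha_i^h-\beta_i^hp_i)}{1+\sum_{l\in S}\exp(\alpha_l^h-\beta_l^hp_l)}.$$
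Expected revenue is $R^h(S,p)=\sum_{i\in S}p_iq_i$. For a given $S$, the optimal revenue $\rho_S$ and optimal prices $p^S$ satisfy
$$\rho_S=\sum_{i\in S}\beta_i^{-1}\exp(\alpha_i-1-\beta_i\rho_S),\qquad p_i^S=\rho_S+1/\beta_i; \tag{1}$$
see Appendix A.1. Adding a product increases $\rho_S$, so optimal assortments have size $K$.

### 2.2 Structured Cross-Market Heterogeneity

For $J\subseteq[2d]$, let
$$\mathcal V_J=\{\nu:\ \nu^h-\nu^0\text{ is supported on }J\text{ for every }h\},\qquad \mathcal L_J=\xi(\mathcal V_J).$$
Coordinates of $\theta$ are *taste coordinates*, and those of $\gamma$ are *price coordinates*. The model $\mathcal M$ consists of the admissible points of $\bigcup_{|J|=s}\mathcal V_J$. This is the common-support assumption of Chen et al. The seller knows $s$ and the horizon $T\ge2$, but not $J$.

### 2.3 Learning Objective and Regret

Let $\mathrm{Reg}^h_T(\pi,\nu)$ be the expected revenue that policy $\pi$ loses in market $h$, relative to the best assortment and prices. Set $\mathrm{Reg}_T=\sum_{h=0}^H\mathrm{Reg}_T^h$ and
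$$\mathfrak R_T(\nu,\delta)=\inf_\pi\ \sup_{\nu'\in\mathcal M,\ \|\nu'-\nu\|\le\delta}\mathrm{Reg}_T(\pi,\nu').$$
An instance *has rate* $f(T)$ if $\mathfrak R_T(\nu,\delta)=\Theta(f(T))$ for every sufficiently small fixed $\delta>0$. The implied constants may depend on the instance and on $\delta$.

Products and quotients of vectors are coordinatewise. Unless stated otherwise, $c,C>0$ depend only on $X,H,K,M,L_0,L_1$.

## 3 Algorithmic Framework: Experiment Only When Needed

### 3.1 The Identification Modulus

Fix an assortment in each market and prices $p$ for the offered products. A perturbation $(a,b)$ of $(\alpha,\beta)$ changes the observable log-odds by $a-pb$. For a subspace $\mathcal L$ of perturbations, define
$$\sigma_{\mathcal L}(p)=\min\{\|a-pb\|:\ (a,b)\in\mathcal L,\ \|b\|=1\}. \tag{2}$$
Both norms run over offered product-market pairs only. For $\mathcal L=\mathcal L_J$ or the whole space,
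$$\sigma_{\mathcal L}(p)\le\bar P,\qquad |\sigma_{\mathcal L}(p)-\sigma_{\mathcal L}(p')|\le\|p-p'\|_\infty. \tag{3}$$

Suppose $\nu\in\mathcal V_J$ has unique optimal assortments, with optimal prices $p^*$. We write $\sigma=\sigma_{\mathcal L_J}(p^*)$. A *hidden direction* is a pair $(a,b)\in\mathcal L_J$ with $a=p^*b$ and $b\neq0$ on the offered pairs. Thus $\sigma=0$ exactly when a hidden direction exists.

### 3.2 The Policy

All choice probabilities exceed a known $q_{\min}>0$. After repeating a menu, we estimate $\alpha_i^h-\beta_i^hp_i$ by $\log(\hat q_i/\hat q_0)$, where $\hat q_0$ is the no-purchase frequency. Frequencies below $q_{\min}$ are raised to $q_{\min}$.

**Screening.** One cycle offers each product alone at prices $0$ and $1$, in all markets. After $n$ cycles, the estimated log-odds give an estimate of $\xi$. Let $\mathcal C_n$ be the set of points of $\mathcal B$ within sup-distance $C_0\sqrt{\log T/n}$ of it, for a large constant $C_0$. Stop when both conditions hold:

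1. Some profile of assortments is optimal throughout $\mathcal C_n$.
2. Exactly one $J'$ of size $s$ has $\mathcal L_{J'}\cap\mathcal C_n\ne\emptyset$, or $n\ge\sqrt T$.

Offer those assortments from then on. Set $\mathcal L=\mathcal L_{J'}$ if $J'$ is unique, and let $\mathcal L$ be the whole space otherwise.

**Episodes.** Start from any $\hat\xi\in\mathcal B$. For $n=2,4,8,\dots$, until time $T$:

1. Compute $\hat p$ from $\hat\xi$ by (1), and compute $\hat\sigma=\sigma_{\mathcal L}(\hat p)$.
2. Set $\eta=n^{-1/4}$ if $\hat\sigma<n^{-1/4}$, and $\eta=0$ otherwise.
3. Post $\hat p$ for $n$ periods and $\hat p+\eta\mathbf 1$ for $n$ periods.
4. Fit the two vectors of estimated log-odds by least squares over $\mathcal L$. Clip the fit to $\mathcal B$ to obtain the next $\hat\xi$.

Screening enumerates supports, and we make no claim of computational efficiency.

## 4 Theoretical Results and Insights

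### 4.1 The Threshold

"Almost every" refers to Lebesgue measure on pairs $(X,\nu)\in\mathbb R^{N\times d}\times\mathcal V_J$.

**Theorem 1 (Classification).** *Fix $J$ with $|J|=s$. Consider the admissible instances in which all markets have the same unique optimal assortment. Almost every such instance has rate $\log T$ if the applicable condition below holds, and rate $\sqrt T$ if it fails. The policy of Section 3 attains both rates.*

| Shift support | Condition for rate $\log T$ |
|---|---|
| Empty (identical markets) | $K\ge2d$ |
| Nonempty, taste coordinates only | $K\ge d+s$ |
| Contains a price coordinate | $H(K-s)\ge\min\{K,\,2d-K\}$ |

The instances considered form an open set. It includes all admissible instances when $N=K$. For any $N$, it includes all sufficiently small shifts of an admissible market with a unique optimal assortment.

**Corollary 2 (Different assortments).** *The following holds for almost every admissible instance with unique optimal assortments $S^0,\dots,S^H$. Let $k=|\bigcap_hS^h|$.*

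*(a) Suppose $J$ contains a price coordinate, $k\ge1$, and $H(k-s)\ge\min\{k,2d-k\}$. If every offered product is offered in at least two markets, the rate is $\log T$.*

*(b) If $|\bigcup_hS^h|\le d$ and some product is offered in exactly one market, the rate is $\sqrt T$.*

### 4.2 The Cost of Transfer Below the Threshold

**Theorem 3 (Target-source tradeoff).** *For almost every instance in the $\sqrt T$ cases of Theorem 1 and every $\delta>0$, there is $c_1>0$ such that, for every $T\ge2$ and every policy $\pi$,*
$$\sup_{\nu'}\mathrm{Reg}_T^0(\pi,\nu')\cdot\sup_{\nu'}\mathrm{Reg}_T(\pi,\nu')\ \ge\ c_1T.$$
*The suprema are over admissible $\nu'\in\mathcal V_J$ with $\|\nu'-\nu\|\le\delta$.*

In particular, target regret $O(\log T)$ on this neighborhood forces source regret $\Omega(T/\log T)$ somewhere in it.

### 4.3 Weak Heterogeneity

Let $\iota_j$ be the $j$th unit vector in $\mathbb R^d$.

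**Theorem 4 (Inverse fourth-power law).** *Let $2\le K\le d$, $H\ge2$ and $s=1$. Fix $j$ and numbers $t_0=0,t_1,\dots,t_H$, with $t_0,t_1,t_2$ distinct. Put $\nu_\varepsilon^h=(\theta,\gamma+\varepsilon t_h\iota_j)$. For almost every admissible $(X,\theta,\gamma)$ with a unique optimal assortment, there are $\varepsilon_0,\delta_0>0$ such that*
$$\mathfrak R_T\big(\nu_\varepsilon,\ \delta_0\max\{\varepsilon^2,T^{-1/4}\}\big)\asymp\varepsilon^{-4}\log\big(1+\varepsilon^4\sqrt T\big),$$
*uniformly over $0<\varepsilon\le\varepsilon_0$ and $T\ge2$.*

### 4.4 Structural Implications

**Each source contributes $K-s$ net equations.** At its optimal prices, a market reveals $K$ log-odds. There are $2\min\{d,K\}$ relevant shared unknowns, and each source adds $s$ more. The last row of Theorem 1 says that this count is exact.

**The kind of heterogeneity matters.** By (1), a taste shift moves all prices in a market by the same amount. This variation is too limited for the count to apply. When $K\le d$, it never gives logarithmic regret.

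**Regret is not monotone in $s$.** Take $K=5\le d$. Identical markets have rate $\sqrt T$ for every $H$. If a price coordinate is shifted, then $s=1,2,3,4$ require $H\ge2,2,3,5$ respectively for rate $\log T$. For $s\ge5$, the rate is again $\sqrt T$ for every $H$.

These are local statements about almost every instance, so they are consistent with worst-case $\sqrt T$ lower bounds.

## 5 Proof of Main Results

### 5.1 Important Lemmas

Define
$$\psi_T(\sigma)=\int_0^{\sqrt T}\frac{dx}{1+\sigma^2x}=\sigma^{-2}\log(1+\sigma^2\sqrt T),\qquad \psi_T(0)=\sqrt T.$$
Let $\Delta_a$ be the smallest revenue gap between the best and second-best assortments in any market. Let $\Delta_s$ be the smallest sup-distance from $\xi(\nu)$ to a space $\mathcal L_{J'}$ with $|J'|=s$ and $J'\ne J$. It is infinite if there is no such $J'$.

**Lemma 5 (Regret and the modulus).** *Let $\nu\in\mathcal V_J$ be admissible, with $\Delta_a>0$.*

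*(a) The policy of Section 3 satisfies*
$$\mathrm{Reg}_T\le C\big[\psi_T(\sigma)+\min\{\sqrt T,\Delta_s^{-2}\log T\}+\Delta_a^{-2}\log T\big].$$

*(b) For every $\delta>0$, we have $\mathfrak R_T(\nu,\delta\max\{\sigma,T^{-1/4}\})\ge c\,\psi_T(\sigma)$. Here $c$ also depends on $\delta$ and on lower bounds for $\Delta_a$ and the distance from $\xi(\nu)$ to the boundary of $\mathcal B$.*

*(c) If some hidden direction has $b_i^0\neq0$ for a product offered in the target, the inequality of Theorem 3 holds.*

The proof is in the appendix. It remains to decide when hidden directions exist.

**Genericity.** Fix nonempty assortments $S^0,\dots,S^H$; there are finitely many choices. Let $S_\cap$ be their intersection and $k=|S_\cap|$. Whether or not these assortments are optimal, (1) defines real-analytic prices $p^*$ on
$$\mathcal D=\{(X,\nu)\in\mathbb R^{N\times d}\times\mathcal V_J:\ \beta_i^h>0\text{ for all }i,h\}.$$

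This open set is connected if $d\ge2$. Indeed, move all $\nu^h$ linearly to $(0,\gamma^0)$, then move all $x_i$ linearly to $\gamma^0$, and use that $\mathbb R^d\setminus\{0\}$ is connected. For $d=1$ there are two components, exchanged by a sign change that preserves prices and ranks.

A nonzero analytic function on a connected open set has a null zero set. Hence a rank attained at one point of $\mathcal D$ is attained or exceeded almost everywhere. We also discard the null set where some square submatrix of $X$ is singular.

**Lemma 6 (One market).** *Let $X_I$ be the submatrix with rows $S_\cap$ and columns $I$. Let $P^h=\operatorname{diag}(p_i^{*h})_{i\in S_\cap}$. Almost everywhere, for all $h$ and $I,I'\subseteq[d]$,*
$$\operatorname{rank}[X_I,\ P^hX_{I'}]=\min\{k,|I|+|I'|\}.$$

*Proof.* On $\{z\in\mathbb R^d:z_1>0\}$, consider the functions $z_j$ for $j\in I$ and $z_j+z_j/z_1$ for $j\in I'$. Separating degrees of homogeneity shows that they are linearly independent. So some $k$ points give an evaluation matrix of the stated rank.

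Use these points as the rows in $S_\cap$, and put the other rows in the same half-space. Give every market the parameter $(\lambda\iota_1,\iota_1)$. By (1), some $\lambda$ gives $\rho_{S^h}=1$. Then $p_i^{*h}=1+1/x_{i1}$, and the rank is attained. ∎

**Lemma 7 (The markup is transcendental).** *Let $|S|\ge2$ and $\beta_i,u_i>0$, with distinct ratios $\beta_i/u_i$. Let $\rho(t)$ solve (1) with sensitivities $\beta_i(t)=\beta_i+tu_i$. No nonzero polynomial vanishes at $(t,\rho(t))$ for all $t>0$.*

*Proof.* Label the product with the smallest ratio $1$. By analyticity, a polynomial relation would persist as $y=\beta_1(t)\downarrow0$. In this limit the other sensitivities stay bounded away from zero. With $z=y\rho$, equation (1) reads
$$z-\exp(\alpha_1-1-z)=y\sum_{i\ne1}\beta_i(t)^{-1}\exp\big(\alpha_i-1-\beta_i(t)z/y\big).$$
The left side has derivative at least $1$ in $z$ and a root $z_0>0$. Hence $\zeta(y)=z-z_0$ is positive and is $O(y^n)$ for every $n$.

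A polynomial relation between $t$ and $\rho$ gives a nonzero polynomial $Q$ with $Q(y,\zeta(y))=0$. Since $\zeta>0$, we may divide by a power of the second variable and assume $Q(y,0)\not\equiv0$. But $Q(y,0)=O(\zeta(y))$ vanishes to infinite order at $0$, a contradiction. ∎

For $w\in\mathcal V_J$ with $\xi(w)=(a,b)$, define the linear map
$$\Gamma(X,p)\,w=(a_i^h-p_i^hb_i^h)_{i\in S_\cap,\ 0\le h\le H}.$$

**Lemma 8 (Generic rank).** *Suppose $J$ contains a price coordinate, $k\ge1$, and $H(k-s)\ge\min\{k,2d-k\}$. Almost everywhere, each $w\in\ker\Gamma(X,p^*)$ has $w^0=\dots=w^H$ and $a_i^h=b_i^h=0$ for $i\in S_\cap$.*

### 5.2 Proof of Lemma 8

If $k\ge2d$, Lemma 6 gives $w^h=0$ for every $h$. Assume $k<2d$. The hypothesis then gives $k>s\ge1$, so $d\ge2$.

Put $\bar d=\min\{k,d\}$. The vectors described in the lemma form a subspace of the kernel of dimension at least $2(d-\bar d)$. Since $\dim\mathcal V_J=2d+Hs$, it suffices to show that $\Gamma(X,p^*)$ has rank $2\bar d+Hs$ somewhere on $\mathcal D$. Suppose instead that all minors of this size vanish on $\mathcal D$.

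**Step 1: the markups can be treated as free variables.** Let the price coordinate of feature $j_0$ lie in $J$. Take $(X,\gamma)$ in the nonempty open set where all $x_{ij_0}$ and $x_i^\top\gamma$ are positive and their ratios are distinct. Set $\nu^h=(0,\gamma+t_h\iota_{j_0})$ with $t_0,\dots,t_H>0$. The minors vanish at
$$p_i^h=r_h+\frac1{x_i^\top\gamma+t_hx_{ij_0}}$$
whenever $r_h=\rho_{S^h}(t_h)$ for every $h$.

Clear denominators and apply Lemma 7 to one pair $(t_h,r_h)$ at a time. The minors then vanish for arbitrary $(t_h,r_h)$. They are rational in $(X,\gamma,t,r)$, so they vanish identically.

**Step 2: prices can be separated from features.** Replacing $x_i$ by $x_i/\mu_i$ rescales rows of $\Gamma$ and changes the prices to
$$r_h+\frac{\mu_i}{x_i^\top\gamma+t_hx_{ij_0}}.$$
So the minors vanish at these prices for all $\mu$.

Take any $X$ with $\bar d$ independent rows in $S_\cap$. Call these products *free*, and the other products in $S_\cap$ *dependent*. For each free product choose an affine function $\ell_i(t)=\ell_{i0}+\ell_{i1}t$. Suppose first that all $x_{ij_0}$ and $\ell_{i1}$ are nonzero. For free $i$, set $\mu_i=x_{ij_0}/\ell_{i1}$, and choose $\gamma$ with $x_i^\top\gamma=\mu_i\ell_{i0}$. For dependent $i$, set $\mu_i=0$.

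Taking limits removes the nonvanishing restrictions. We conclude that the minors vanish at all well-defined prices
$$p_i^h=r_h+\omega_i(t_h). \tag{4}$$
Here the *offset* $\omega_i$ of a free product may be zero or the reciprocal of any nonzero affine function. Dependent products have offset zero. We now obtain a contradiction by constructing $X$ and prices (4) with rank $2\bar d+Hs$.

**Step 3: anchors.** We use the following $2\bar d+Hs$ unknowns:

- the target values $(a_i^0,b_i^0)$ of the free products;
- the taste and price components $e_j^h,f_j^h$ of $w^h-w^0$ on $J$.

Components outside $J$, and those with $h=0$, are zero. We must make the system $\Gamma w=0$ injective in these unknowns. We regard $t,r,p_i,e_j,f_j$ as sequences indexed by $h$, with $t_h,r_h>0$. Write $g_j=e_j-rf_j$.

The equations of a free product $i$ imply
$$\sum_jx_{ij}(g_j-\omega_if_j)\in\operatorname{span}\{1,p_i\}. \tag{5}$$
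Adding constants to $e_j$ or $f_j$ does not affect (5). A system consisting of free products is injective if every $p_i$ is nonconstant and (5) forces every $e_j,f_j$ to be constant.

A shifted feature has *weight* $1$ if one of its two coordinates lies in $J$. It has weight $2$, and is called *double*, if both do. An *anchor* for feature $j$ is a free product with $x_{ij}=1$ and with zero entries on the other shifted features. We use the following standard anchors.

| Feature $j$ | Offsets of its anchors | $g_j$ modulo $\operatorname{span}\{1,r\}$ |
|---|---|---|
| Taste only | $1/(t+j)$ | $z_j/(t+j)$ |
| Price only | $j$ | $z_j/(r+j)$ |
| Double | $1$ and $1/(t+j+1)$ | $(z_j+z_j'r)/(t+j)$ |

The last column follows from (5), with scalar coefficients $z_j,z_j'$. If these coefficients vanish, then $e_j$ and $f_j$ are constant. We check the three rows.

- For a taste feature, $e_j\in\operatorname{span}\{1,\,r+1/(t+j)\}$.
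- For a price feature, $f_j\in\operatorname{span}\{1,\,1/(r+j)\}$ and $g_j=-rf_j$.
- For a double feature, add constants so that the first anchor gives $g_j=f_j$. The second anchor then gives, for some scalars $z,z'$,
$$f_j=z+z'r+\frac{z+z'+z'r}{t+j}.$$

**Step 4: four blocks.** A block is a group of shifted features and products. Its products have zero entries on shifted features outside the block, and its dependent rows are sums of its free rows. Different blocks therefore involve disjoint unknowns. We show that each block below is injective for some $(t,r)$. Blocks A and B may have no features.

*Block A: total weight at most $H-1$.* Use standard anchors and one further free product, the *probe*. It has offset $0$ and entry $1$ on each feature of the block. Its equation is $\sum_jg_j\in\operatorname{span}\{1,r\}$.

Together with $1$ and $r$, the functions in the table form at most $H+1$ linearly independent rational functions of two variables. They remain independent when evaluated at $H+1$ generic points. Thus all coefficients vanish. At generic points every $p_i$ is also nonconstant.

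*Block B: at most $H+1$ features of weight one.* Use standard anchors and a dependent probe whose row is the sum of their rows. Index each anchor by its feature. The anchors give $a_j^h=(r_h+\omega_j(t_h))b_j^h$, so the probe gives $\sum_j\omega_j(t_h)b_j^h=0$.

For a taste feature $b_j^h$ is constant in $h$, and for a price feature $a_j^h$ is. Therefore
$$\sum_{\text{taste }j}\frac{b_j^0}{t+j}+\sum_{\text{price }j}\frac{j\,a_j^0}{r+j}=0.$$
At $H+1$ generic points these coefficients must vanish. Then all $a_j^h$ and $b_j^h$ vanish, and so do all unknowns of the block.

*Block C: one double feature.* Use one anchor with offset $1$ and a dependent copy of its row. The equations $a^h=(r_h+1)b^h$ and $a^h=r_hb^h$ force $a^h=b^h=0$ for every $h$.

*Block D: $H-1$ double features, when $H=2n+2$ is even.* Use two free probes, with offsets $0$ and $-1$. Each probe has entry $1$ on $n$ features of its own, which have standard anchors. Both have entry $1$ on the remaining feature, whose anchors have offsets $1/t$ and $1/(t+1)$. Their other shifted entries are zero.

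After adding constants, (5) for the last two anchors gives
$$g=(t+1)(z+z'r)+z',\qquad f=tg.$$
Choose $2n+3$ distinct positive numbers $t_h$ and put $r_h=t_h+t_h^{-n}$. Taking $t_H$ large makes every $p_i$ nonconstant. The probe equations are
$$t(z+z'r)+U_1+rV_1=0,\qquad (1+t)g+U_2+rV_2=0. \tag{6}$$
Each $U_l$ and $V_l$ is a constant plus a linear combination of the functions $1/(t+j)$ for the features of probe $l$. The coefficients of these functions are $z_j,z_j'$ for the first probe and $2z_j,2z_j'$ for the second. Let $Q_l=\prod(t+j)$ over these $n$ features.

Multiply the first equation by $t^nQ_1$. The result is a polynomial of degree at most $2n+2$ with $2n+3$ roots, so it is zero. Its coefficient of $t^{2n+2}$ is $z'$, so $z'=0$. The same argument applied to the second equation now gives $z=0$.

Both equations have become polynomial identities
$$t^nQ_lU_l=-(t^{n+1}+1)Q_lV_l .$$
Thus $t^{n+1}+1$ divides $Q_lU_l$, which has degree at most $n$. Hence $U_l=V_l=0$, and all coefficients vanish.

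**Step 5: assembling the blocks.** Let $m=k-s\ge1$ and $D=k-\bar d$, and let $\kappa$ be the number of double features. The hypothesis of the lemma is equivalent to
$$s\le(H-1)m+2D. \tag{7}$$
There are $s-\kappa\le d$ shifted features, so $D\le m+\kappa$. In every block, the number of products is the total weight plus the number of probes. We therefore need exactly $m$ probes and $D$ dependent products.

Suppose $D\ge\kappa$. Use $\kappa$ blocks C, $D-\kappa$ blocks B and $m-D+\kappa$ blocks A. By (7), the last two kinds have room for all $s-2\kappa$ features of weight one.

Suppose $D<\kappa$. Use $D$ blocks C, which leaves weight at most $(H-1)m$.

- If $H$ is odd, use $m$ blocks A. Their capacity is even, so all features fit if doubles are placed first.
- If $H$ is even, form as many blocks D as the remaining doubles allow. Each uses two probes and weight $2(H-1)$. There remain $m'\ge0$ probes, weight at most $(H-1)m'$, and at most $H-2$ doubles. Use $m'$ blocks A. If $m'\le1$, everything fits. Otherwise, two blocks take at most $(H-2)/2$ doubles each, and the features of weight one fill the remaining room.

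Each shifted feature has its own anchor, so the shifted columns are independent on the $\bar d$ free rows. We can therefore choose the unshifted columns to make the free rows independent.

Injectivity of each block is the nonvanishing of some minor, a rational function of $(t,r)$ that is not identically zero. So one choice of $(t,r)$ makes all blocks injective at once. This gives rank $2\bar d+Hs$ and contradicts Step 2. ∎

### 5.3 Proof of Theorems 1 and 3 and Corollary 2

**From hidden directions to rates.** If $\sigma=0$, Lemma 5(a,b) gives rate $\sqrt T$. If $\sigma>0$ and $\Delta_s>0$, all nearby points of $\mathcal M$ lie in $\mathcal V_J$. The quantities $\sigma,\Delta_s,\Delta_a$ stay bounded below there, so Lemma 5 gives rate $\log T$.

Whenever we claim rate $\log T$, we have $s<N$ or $d\le N$. Given $J'\neq J$ of size $s$, choose a coordinate in $J\setminus J'$. Its column of $X$ is not in the span of the columns belonging to coordinates of the same kind in $J'$. Hence $\xi(\nu)\in\mathcal L_{J'}$ only on a proper subspace of $\mathcal V_J$. So $\Delta_s>0$ almost everywhere.

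Now let all assortments coincide, so $k=K$. Let $U\subseteq\mathbb R^K$ be the column space of the offered rows of $X$. Its dimension is $\bar d$.

**No price coordinate.** Here $P^h=P^0+(\rho^h-\rho^0)I$, where $\rho^h$ is the optimal revenue in market $h$. Every direction in $\mathcal L_J$ has $b^h=b^0$.

If $s\ge1$, let $A\subseteq U$ be the span of the shifted columns. We have $\rho^1\ne\rho^0$ almost everywhere, since a positive shift along a positive column raises the revenue. If $s=0$, let $A=U$. In both cases a hidden direction exists exactly when some nonzero $b^0\in A$ has $P^0b^0\in U$.

By Lemma 6, there is no such vector if $K\ge d+s$ in the first case, or $K\ge2d$ in the second. Otherwise $\dim A+\dim U>K$, and one exists.

**A price coordinate.** If the condition of Theorem 1 holds, Lemma 8 gives $\sigma>0$.

If it fails, then $K<2d$, because $s\le2d$. It follows that $H(K-s)_+<2\bar d-K$. The space $\{b^0\in U:P^0b^0\in U\}$ has dimension at least $2\bar d-K$. Let $I$ and $I'$ be the features with shifted taste and price coordinates, respectively. A nonzero $b^0$ in this space extends to a hidden direction if
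$$(P^h-P^0)b^0\in\operatorname{col}[X_I,\ P^hX_{I'}]\qquad\text{for }h=1,\dots,H.$$
By Lemma 6, each source imposes at most $(K-s)_+$ linear conditions. So a nonzero solution exists.

This proves Theorem 1. Every hidden direction we constructed has $b^0\ne0$, so Lemma 5(c) proves Theorem 3.

**Different assortments.** Under the hypotheses of Corollary 2(a), Lemma 8 shows that a hidden direction is the same in all markets. A product offered in markets $h\ne h'$ then has $(p_i^{*h}-p_i^{*h'})b_i=0$. These prices differ almost everywhere: with $\gamma^h=t_h\iota_{j_0}$, the prices in market $h$ scale as $1/t_h$. Thus $b$ vanishes on all offered pairs, and $\sigma>0$.

For (b), let product $i$ be offered only in market $h$. The offered rows are independent. So some perturbation common to all markets has $(a_i,b_i)=(p_i^{*h},1)$ and vanishes on the other offered products. It is a hidden direction. ∎

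### 5.4 Proof of Theorem 4

For small $\varepsilon$, the optimal assortment is common to all markets. Restrict all vectors to it, and let $u$ be column $j$ of $X$. Let $\chi(t)$ be the vector of reciprocal optimal prices at $(\theta,\gamma+t\iota_j)$. Since $K\le d$, directions in $\mathcal L_J$ have the form
$$a^h=a,\qquad b^h=b+f^hu,\qquad f^0=0,$$
with $a,b\in\mathbb R^K$ arbitrary. The residual in (2) is comparable to the norm of
$$\big(a\,\chi(\varepsilon t_h)-b-f^hu\big)_{0\le h\le H}. \tag{8}$$

**Two generic properties.** First, every $\chi_i'(0)$ is nonzero almost everywhere. Indeed, when $\gamma=\iota_j$ we have $\chi(t)=(1+t)\chi(0)$.

Second, $\chi''(0)$ is almost never parallel to $\chi'(0)$. Otherwise they would be parallel at all parameters, by analyticity. Near a generic point, $\chi(t)$ would then move along a straight line. The choice
$$a=u/\chi'(0),\qquad b=a\chi(0) \tag{9}$$
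would extend to a hidden direction for all small shifts, and hence on an open subset of $\mathcal D$. This contradicts Lemma 8, because $H(K-1)\ge K$.

**The modulus has order $\varepsilon^2$.** With (9) and $f^h=\varepsilon t_h$, expression (8) is $O(\varepsilon^2)$. So $\sigma=O(\varepsilon^2)$.

Suppose $\sigma/\varepsilon^2\to0$ along a sequence $\varepsilon\to0$, and take minimizers in (2). Their vectors $a$ are bounded above and away from zero, because prices are. Pass to a limit $a\ne0$. Taking first and second divided differences of (8) at $\varepsilon t_0,\varepsilon t_1,\varepsilon t_2$ gives
$$a\chi'(0)\in\mathbb Ru,\qquad a\chi''(0)\in\mathbb Ru.$$
The first relation shows that every $a_i$ is nonzero. The second then makes $\chi''(0)$ parallel to $\chi'(0)$, a contradiction. Hence $\sigma\asymp\varepsilon^2$.

**Regret.** Lemma 5(b) gives the lower bound. If $\varepsilon^2\le T^{-1/4}$, the required upper bound is $O(\sqrt T)$, which Lemma 5(a) provides.

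Otherwise the ball has radius $\delta_0\varepsilon^2$. Identical markets belong to every $\mathcal V_{J'}$, and $u$ is parallel to no other column. So $\Delta_s(\nu_\varepsilon)$ is a positive multiple of $\varepsilon$. For small $\delta_0$, every model point in the ball therefore lies in $\mathcal V_J$, with $\Delta_s\asymp\varepsilon$ and, by (3), $\sigma\asymp\varepsilon^2$. Finally,
$$\varepsilon^{-2}\log T=\varepsilon^{-2}\big[2\log(\varepsilon^4\sqrt T)+8\log(1/\varepsilon)\big]=O\big(\psi_T(\varepsilon^2)\big).$$
Lemma 5(a) gives the upper bound. ∎

## 6 Conclusion and Future Directions

When revenue counts in every market, the value of a source depends on the price variation that its own optimum provides. Sparse differences in price sensitivity provide enough exactly when the count in Theorem 1 is met.

Three questions remain open. The first is a full classification for arbitrary patterns of overlapping assortments. The second is the exponent that replaces $4$ in Theorem 4 for larger supports. The third is the sharp dependence of the regret constants on $d$, $K$ and $H$, which we have not tracked.

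## Appendix A: Proof of Lemma 5

### A.1 Revenue Geometry

For nonempty $S$, the right side of the first equation in (1) is positive and decreasing in $\rho_S$. So the equation has a unique root. By the implicit function theorem, the root is analytic on $\{\beta>0\}$. Thus $\rho_S$ and $p^S$ have bounded first and second derivatives on $\mathcal B$, where also $1/L_1\le p_i^S\le\bar P-1$.

Let $W_i$ be the $i$th summand in (1), and put $y_i=\beta_i(p_i-p_i^S)$. Then $(p_i-\rho_S)\exp(\alpha_i-\beta_ip_i)=W_i(1+y_i)\exp(-y_i)$. It follows that
$$\rho_S-R(S,p)=\frac{\sum_iW_i\,[1-(1+y_i)\exp(-y_i)]}{1+\sum_i\exp(\alpha_i-\beta_ip_i)}\asymp\|p-p^S\|^2, \tag{10}$$
uniformly over $\mathcal B$ and feasible prices. In particular, (1) describes the optimum. Differentiating (1) in a direction $(a,b)$ gives
$$\dot\rho_S=\frac{\sum_iW_i(a_i-p_i^Sb_i)}{1+\sum_iW_i\beta_i},\qquad \dot p_i^S=\dot\rho_S-\frac{b_i}{\beta_i^2}. \tag{11}$$

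### A.2 Upper Bound

**Screening.** The estimated log-odds are Lipschitz functions of empirical frequencies. For large $C_0$, Hoeffding's inequality and a union bound give $\xi(\nu)\in\mathcal C_n$ for all $n\le T$, with probability at least $1-1/T$. The complementary event contributes $O(1)$ regret.

On the good event, the number of cycles is at most
$$C\big[1+\Delta_a^{-2}\log T+\min\{\sqrt T,\Delta_s^{-2}\log T\}\big].$$
If screening ends before time $T$, it returns the optimal assortments and either $\mathcal L_J$ or the whole space. It returns the whole space without identifying $J$ only if $\sqrt T\le C\Delta_s^{-2}\log T$.

Since $c\le\psi_T\le\sqrt T$, it suffices to bound the regret of the episodes by $C\psi_T(\sigma_{\mathcal L}(p^*))$. Condition on the screening data, and write $\sigma$ for this modulus.

**One episode.** Let $Z$ be the norm of the errors in the two log-odds vectors of episode $n$. Conditionally on the past, $\mathbb EZ^2\le C/n$.

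Let $(a,b)\in\mathcal L$ be the least-squares error before clipping. Least squares is an orthogonal projection, so $\|a-\hat pb\|\le Z$ and $\|a-(\hat p+\eta\mathbf 1)b\|\le Z$. Therefore
$$\hat\sigma\|b\|\le Z,\qquad \eta\|b\|\le2Z,\qquad \|a\|\le Z+\bar P\|b\|.$$
Also $\max\{\hat\sigma,\eta\}=\max\{\hat\sigma,n^{-1/4}\}\le\bar P$, and clipping does not increase the error.

Let $D_n=\|\hat p-p^*\|$ in episode $n$. Since optimal prices are Lipschitz in the offered parameters,
$$\mathbb E[D_{2n}^2\mid\text{past}]\le\frac{C}{n\max\{\hat\sigma^2,n^{-1/2}\}}. \tag{12}$$
In particular, $\mathbb ED_n^2\le Cn^{-1/2}$ in every episode.

Suppose $\sigma>0$. By (3) and Markov's inequality,
$$\Pr(\hat\sigma<\sigma/2)\le\frac{C}{\sigma^2\sqrt n}.$$
Substituting into (12) gives $\mathbb ED_{2n}^2\le C/(n\sigma^2)$. The same bound holds for $\mathbb E\eta^2$. Indeed, if $n^{-1/4}\le\sigma/2$, then $\eta\ne0$ requires $\hat\sigma<\sigma/2$. Otherwise $\eta^2\le n^{-1/2}\le4/(n\sigma^2)$.

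By (10), episode $n$ therefore costs at most
$$Cn\,\mathbb E(D_n^2+\eta^2)\le C\min\{\sqrt n,\sigma^{-2}\}\le\frac{C\sqrt n}{1+\sigma^2\sqrt n}.$$
This includes the first episode, because $\sigma\le\bar P$. Summing over dyadic $n\le T$ and comparing with the integral defining $\psi_T$ proves (a).

### A.3 Lower Bounds

In this section, constants may also depend on the quantities listed in part (b). We use the van Trees inequality (Gill and Levit, 1995). Consider a regular one-parameter model with Fisher information $I(\lambda)$. Let the prior have an absolutely continuous density on a compact interval, vanishing at its endpoints, with finite Fisher information $I_0$. Then every estimator $\hat\phi$ of a smooth function $\phi$ satisfies
$$\mathbb E(\hat\phi-\phi(\lambda))^2\ge\frac{(\mathbb E\phi'(\lambda))^2}{I_0+\mathbb EI(\lambda)}.$$
Our model is regular: given the policy's random seed, there are finitely many choice histories, each with positive smooth probability.

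**A hard direction.** We claim that some $w\in\mathcal V_J$, with $\xi(w)=(a,b)$, and some offered pair $(i,h)$ satisfy
$$\|w\|\le C,\qquad \|a-p^*b\|\le C\sigma,\qquad |\dot p_i^{*h}|\ge c. \tag{13}$$

If $\sigma$ is below a small constant, take a minimizer in (2). By (11), the revenue derivatives are $O(\sigma)$, while $\|b\|=1$. So some price derivative is at least $c$ in absolute value. For larger $\sigma$, take $(a,b)=(0,\beta)$ on the offered pairs, which gives $\dot p^*=-p^*$. In both cases the offered coordinates are bounded, and we take their minimum-norm preimage in $\mathcal V_J$.

Put $\tau=\max\{\sigma,T^{-1/4}\}$ and consider $\nu+\lambda w$ for $|\lambda|\le\delta'\tau$. Choose the constant $\delta'$ so small that:

- these points are admissible and lie in the required ball;
- their optimal assortments are unchanged, with gap at least $\Delta_a/2$;
- $\phi(\lambda)=p_i^{*h}(\nu+\lambda w)$ has a derivative of constant sign and absolute value at least $c$.

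Give $\lambda$ the squared-cosine density on this interval. Then $I_0\le C\tau^{-2}$.

**Information costs regret.** Let $\mathrm{reg}_t$ be the total expected loss from the menus of period $t$, at parameter $\nu+\lambda w$. The conditional Fisher information of that period is at most $\|a-p_tb\|^2$, summed over the pairs actually offered. This is at most
$$C(\sigma^2+\lambda^2+\mathrm{reg}_t).$$
If all assortments are optimal, this follows from (10), (13) and Lipschitz continuity of optimal prices. Otherwise $\mathrm{reg}_t\ge\Delta_a/2$, and the information is bounded.

Let $B$ be the total Bayes regret, and $B^h$ the Bayes regret in market $h$. The average information in the first $t$ periods is at most $C(t\tau^2+B)$.

Estimate $\phi$ by the next price posted for product $i$ in market $h$, or by $0$ if it is not offered. By (10) and the assortment gap, that period's regret in market $h$ is at least $c$ times the squared error. The van Trees inequality gives
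$$B\ge B^h\ge c\sum_{t=0}^{T-1}\frac1{\tau^{-2}+t\tau^2+B}. \tag{14}$$

Set $x=\tau^2B$ and $y=T\tau^4$. Comparing the sum with an integral gives $x\ge c\log(1+y/(1+x))$. Hence
$$\log(1+y)\le\log(1+x)+\log\Big(1+\frac y{1+x}\Big)\le Cx.$$
So $B\ge c\tau^{-2}\log(1+T\tau^4)\ge c\,\psi_T(\sigma)$. This proves (b).

For (c), use the given hidden direction in (13), with constants now depending on it. By (11), we may take $h=0$. Here $\tau=T^{-1/4}$, so (14) gives $B^0\ge cT/(\sqrt T+B)$. We have just shown that $B\ge c\sqrt T$. Therefore $B^0B\ge cT$, and each supremum in Theorem 3 is at least the corresponding Bayes regret. ∎
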